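# How Far Can Robust Aggregation Be Compressed? Statistical and Computational Limits of Sketch-and-Reweight

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning server can screen out Byzantine clients by projecting their gradients to $k$ dimensions, computing one weight per client from the projections, and applying the weights to the original gradients. Zuo et al. justify this with $k$ proportional to the number of clients $M$. We determine what smaller sketches can achieve.

Suppose that at most $B=bM$ clients are Byzantine, with $b\le1/10$, and that the honest covariance has top eigenvalue $\lambda$ and effective rank $r$. For every $k\gtrsim\log M$, we give a rule that knows only $B$ and has squared error of order
$$b\lambda\left(1+\frac{br}{k}+\frac Bk\log\Big(1+\frac{\sqrt{rk}}{B}\Big)\right).$$
A lower bound for all oblivious linear sketches matches this up to a constant if the weights are $O(1/M)$ or if $k\ge b^2r$, and up to one logarithm otherwise. The dimension-free error $b\lambda$ is therefore reached at $k\asymp B\log(1+r/B)$.

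Polynomial-time rules follow a different curve. Under the bipartite planted clique conjecture, their optimal worst-case error is $b\lambda(1+B/k+\min\{B,\sqrt M\}/\sqrt k)$, up to logarithms, for $k\ge M^{\Omega(1)}$. They need about $\min\{B^2,M\}$ dimensions. Compression thus creates a statistical-computational gap in a problem that has none without it.

## 1 Introduction

In federated learning (FL), a server repeatedly averages gradients supplied by clients, some of which may be Byzantine. Classical defenses such as Krum [2] and bucketing [3] bound the damage by the *total* variance of the honest gradients. Spectral filters [4–7] achieve the stronger, dimension-free guarantee
$$\|\hat g-\bar g\|^2\le C\,b\,\|\Sigma\|. \tag{1}$$
Here $\bar g$ and $\Sigma$ are the honest mean and covariance, and $b$ is the Byzantine fraction. Bound (1) is optimal. When the model is much larger than the number of clients $M$, it can improve on total-variance bounds by a factor of order $M$.

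Zuo et al. [1] proposed Projected Dimensionality Reduction (PDR), which runs the defense on random projections and reuses the resulting weights in the original space. Their analysis embeds the span of all the gradients, so it needs $k=\Omega(M)$ dimensions. At that size, a dense projection costs as much as computing every pairwise distance. The usefulness of the method depends on whether $k$ can be much smaller, and on what is lost when it is.

Earlier work does not answer this question. Lee et al. [8] filter on a projection whose dimension is logarithmic in the model size. Our lower bound applies to their rule and excludes a worst-case guarantee of the form (1) at that size when $B$ is large. Shestakov et al. [9] study a different model, in which the server lifts the sketches themselves. Stable-rank embeddings [10] and restricted isometries [11] suggest that $r$ or $B\log(M/B)$ dimensions should suffice. They give neither a lower bound for aggregation nor the optimal error below those sizes. We know of no earlier computational lower bound for this problem.

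Our contributions are the following.

- **The error curve.** We give a tuning-free rule and a matching lower bound (Theorems 3.4 and 3.5). The curve has three regimes, and (1) becomes attainable at $k\asymp B\log(1+r/B)$.
- **The polynomial-time curve.** We give two efficient rules and a reduction showing that together they are optimal in the worst case, up to logarithms (Theorems 3.8 and 3.9). For $B\ge\sqrt M$, the choice $k\approx M$ of [1] is essentially necessary for efficient rules, even where it is statistically wasteful.
- **Convergence.** At the respective thresholds, training has the dimension-free error floor $O(b\lambda)$ and a vanishing sampling error (Theorem 3.7).

The computational gap is related to that of sparse principal component analysis [12]. Our reduction uses Gaussianization, cloning and rotation techniques from [13–15].

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants. For a vector $a$ and an index set $S$, we write $a(S)=\sum_{i\in S}a_i$.

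## 2 Methodology

### 2.1 Problem Setup

**FL optimization problem:** The $M$ clients consist of an honest set $\mathcal H$ and a Byzantine set $\mathcal B$. The server minimizes $F=|\mathcal H|^{-1}\sum_{i\in\mathcal H}F_i$ over $\mathbb R^p$. It iterates $w^{t+1}=w^t-\eta\hat g^t$, where $\hat g^t$ aggregates the messages of round $t$.

**Byzantine attacks:** The server knows a bound $B\ge|\mathcal B|$. Throughout, $1\le B\le M/10$ and $b=B/M$. Byzantine messages may depend on the honest messages and on the entire past. They are fixed before the current projection is drawn.

For one round of messages $g_1,\dots,g_M$, put
$$\bar g=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}g_i,\qquad \Sigma=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}(g_i-\bar g)(g_i-\bar g)^\top .$$
For $\lambda>0$ and $1\le r\le M$, let $\mathcal G(\lambda,r)$ be the set of inputs $(g_1,\dots,g_M,\mathcal H)$ with $\|\Sigma\|\le\lambda$ and $\operatorname{tr}\Sigma\le r\lambda$. Taking $r=M$ makes the trace condition vacuous.

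**Definition 2.1 (Sketch-and-reweight rule).** A rule of dimension $k$ draws $P\in\mathbb R^{k\times p}$ from any distribution, independently of the input. From $P$, the sketches $Pg_1,\dots,Pg_M$ and private randomness, it computes a probability vector $\alpha$. Its output is $\hat g=\sum_i\alpha_ig_i$. It has *cap* $A$ if $\alpha_i\le A/M$ always holds.

Every rule has cap $M$. PDR, combined with any base aggregator that returns convex weights, is a rule in this sense.

### 2.2 Algorithm

A small sketch does not preserve all weighted averages, and weights chosen after seeing it may exploit its distortions. Our rule, Propose–Fit–Select (PFS), limits this dependence by splitting the sketch.

Let $P_1,P_2,P_3$ be independent, each with $k'=\lfloor k/3\rfloor$ rows and independent $\mathcal N(0,1/k')$ entries. Write $y_i^{(j)}=P_jg_i$. The level $\tau$ below ranges over the integer powers of two.

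**Centers.** Let $\psi_\tau$ clip a number to $[-\tau,\tau]$. For one block of sketches, define
$$\mathcal F_\tau=\Big\{m:\ \sum_{i=1}^M\psi_\tau(\langle y_i-m,v\rangle)\le2B\tau\ \text{ for all unit }v\Big\}.$$
These sets are compact, and they contain the sample mean for all large $\tau$. Choose a center in $\bigcap_{\tau\ge\hat\tau}\mathcal F_\tau$, where $\hat\tau$ is the smallest level for which this intersection is nonempty. If there is no smallest such level, intersect over all levels. The three blocks give centers $m_1,m_2,m_3$. This step combines Huber's score [16], estimation along every direction [17], and Lepski's method [18].

**Propose.** Let $\omega(s)=\min\{1,(2-s)_+\}$. For each unit vector $v$, set
$$a_i(v)=\mathbf 1\big\{\|y_i^{(1)}-m_1\|\le\tau\sqrt{k'}\big\}\;\omega\big(\langle y_i^{(1)}-m_1,v\rangle/\tau\big).$$
Let $\mathcal W_\tau$ be the convex hull of the vectors $a(v)$.

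**Fit.** For each distinct set $\mathcal W_\tau$, choose $a\in\mathcal W_\tau$ minimizing $\|\sum_ia_i(y_i^{(2)}-m_2)\|$. If $\sum_ia_i\ge M/2$, record the candidate $\alpha=a/\sum_ia_i$. Large levels always contribute the uniform weights.

**Select.** Return the candidate minimizing $\|\sum_i\alpha_iy_i^{(3)}-m_3\|$.

**Remark 2.2 (Why mixtures are used).** Trimming successively in many directions discards more honest clients with each direction. A mixture of single-direction trimmings discards no more weight than one trimming does. By convex separation, some mixture nevertheless controls the Byzantine sum in every direction. The second block finds a comparably good mixture without identifying the Byzantine clients.

## 3 Theoretical Results

### 3.1 Assumptions

The first two assumptions are used only for convergence. The third is used only for computational hardness.

**Assumption 3.1 (Smoothness).** $F$ is $L$-smooth, and $F^*=\inf F>-\infty$.

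**Assumption 3.2 (Honest gradients).** Given the past, honest messages are independent and unbiased for $\nabla F_i(w^t)$, each with mean squared error at most $\sigma^2$. Their empirical covariance satisfies $\mathbb E[\|\Sigma^t\|\mid\text{past}]\le\lambda$.

**Assumption 3.3 (Bipartite planted clique; see [15]).** Let $n,n'$ be polynomially related, and let $s=o(\sqrt n)$ and $s'=o(\sqrt{n'})$. No randomized polynomial-time test distinguishes, with constant advantage, a uniform $n\times n'$ binary matrix from one in which a uniformly chosen $s\times s'$ submatrix has been set to one.

### 3.2 Robustness and Convergence Analysis

Define
$$\Psi=1+\frac{br}{k}+\frac Bk\log\Big(1+\frac{\sqrt{rk}}B\Big).$$

**Theorem 3.4.** Let $\delta\in(0,1)$ and $k\ge C\log(M/\delta)$. PFS has cap 2 and uses neither $\lambda$ nor $r$. On every input in $\mathcal G(\lambda,r)$, with probability at least $1-\delta$,
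$$\|\hat g-\bar g\|^2\le C\,b\lambda\,\Psi .$$

*Proof.* See Appendix C.

**Theorem 3.5.** Let $k\ge C\log M$ and $p\ge2r$. For every rule of dimension $k$ and cap $A$, even one that knows $\lambda$ and $r$, there is an input in $\mathcal G(\lambda,r)$ on which, with probability at least $1/2$,
$$\|\hat g-\bar g\|^2\ge\frac{c\,b\lambda\,\Psi}{\log\big(e+\min\{A,\ b^2r/k\}\big)} .$$

*Proof.* See Appendix D.

**Remark 3.6 (Regimes and threshold).** The denominator is a constant if $A=O(1)$ or $k\ge b^2r$. The curve has three regimes.

| Sketch dimension | Order of $\Psi$ |
|---|---|
| $k\le b^2r$ | $br/k$ |
| $b^2r\le k\le B^2/r$ | $1+\sqrt{r/k}$ |
| $k\ge B^2/r$ | $1+(B/k)\log(erk/B^2)$ |

Put $k_*=B\log(1+r/B)$. If $k\ge k_*$, then $\Psi=O(1)$, because $br\le\min\{r,B\}$ and $\sqrt{rk}\le\max\{r,k\}$. If $k\le\varepsilon k_*$ with $\varepsilon\le1$, concavity of the logarithm gives $\Psi\gtrsim\varepsilon^{-1/2}$. The denominator in Theorem 3.5 is at most $\log(e+\Psi)$. Hence, in the range $k\gtrsim\log M$, the threshold for (1) is $k_*$, with no restriction on the cap.

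**Theorem 3.7.** Under Assumptions 3.1 and 3.2, run PFS for $T$ rounds with fresh projections, step size $\eta\le1/(4L)$, and
$$k\ge C\big(B\log(M/B)+\log(MT/\delta)\big).$$
There is an event $\mathcal E$ of probability at least $1-\delta$ such that
$$\mathbb E\Big[\frac{\mathbf 1_{\mathcal E}}T\sum_{t<T}\|\nabla F(w^t)\|^2\Big]\le\frac{4(F(w^0)-F^*)}{\eta T}+\frac{5L\eta\sigma^2}{M}+Cb\lambda .$$
If $F$ is also $\mu$-strongly convex, then
$$\mathbb E\big[\mathbf 1_{\mathcal E}(F(w^T)-F^*)\big]\le\Big(1-\frac{\eta\mu}2\Big)^T(F(w^0)-F^*)+\frac{3L\eta\sigma^2}{\mu M}+\frac{Cb\lambda}{\mu}.$$

*Proof.* See Appendix E.

With $\eta\asymp T^{-1/2}$, only the floor of order $b\lambda$ remains. Under the heterogeneity bound $\kappa^2$ of [1], one may take $\lambda=\sigma^2+\kappa^2$, but $\lambda$ can be smaller by a factor of order $M$.

### 3.3 Time Complexity Analysis

Dense sketching costs $O(Mpk)$, and forming the output costs $O(Mp)$. The remaining cost is that of computing the weights. PFS optimizes over all directions, and we do not claim that it runs in polynomial time.

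**Theorem 3.8.** Let $k\ge C\log(M/\delta)$. The two rules of Appendix A compute their weights in time $\operatorname{poly}(M,k)$ and know only $B$. On every input in $\mathcal G(\lambda,r)$, Rule $j$ satisfies $\|\hat g-\bar g\|^2\le Cb\lambda\Phi_j$ with probability at least $1-\delta$, where
$$\Phi_1=1+\min\Big\{\frac rk,\ B\sqrt{\frac{\log(M/\delta)}k}\Big\},\qquad \Phi_2=1+\sqrt{\frac rk}+\frac Bk\log\frac MB .$$

*Proof.* See Appendix F.

**Theorem 3.9.** Suppose Assumption 3.3 holds. Fix $\varepsilon>0$, and consider parameters with $M\to\infty$, $M^\varepsilon\le k\le M$, $2M\le p\le\operatorname{poly}(M)$, and
$$\Gamma:=\frac{\min\{B,\sqrt M\}}{\sqrt k\,\log^5M}\ge1 .$$
No rule of dimension $k$ that samples $P$ and computes $\alpha$ in polynomial time achieves $\|\hat g-\bar g\|^2\le\Gamma b\|\Sigma\|$ with probability at least $2/3$ on every input.

*Proof.* See Appendix G.

**Remark 3.10 (The two curves).** For unrestricted effective rank, $r=M$, the results give the following picture.

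| Rules | Squared error divided by $b\lambda$ | Dimension needed for (1) |
|---|---|---|
| Unlimited time, constant cap (up to constants) | $1+\frac Bk\log(e+Mk/B^2)$ | $B\log(M/B)$ |
| Polynomial time (up to logarithms, under the hypotheses of Theorem 3.9) | $1+\frac Bk+\frac{\min\{B,\sqrt M\}}{\sqrt k}$ | $\min\{B^2,M\}$ |

At $B=\sqrt M$, about $\sqrt M\log M$ numbers per client contain enough information, but an efficient server needs nearly $M$. For constant $b$ there is no gap, since Rule 1 attains $\Psi\asymp1+r/k$.

## 4 Conclusion

The sketch size needed for dimension-free aggregation is set by the number of attackers and the effective rank of the honest gradients. Requiring efficient computation can nearly square it.

The results have several limits. A logarithmic gap remains when $k<b^2r$ and the cap is unbounded. We assume $b\le1/10$ and $k\gtrsim\log M$, and we do not optimize constants or report experiments. The computational lower bound is conditional. Both lower bounds concern one aggregation with an oblivious sketch, so they do not cover interactive sketches or methods that pool information across rounds.

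## Appendix A. Workflow of the Polynomial-Time Rules

Both rules use one matrix $P$ with independent $\mathcal N(0,1/k)$ entries, and they begin with the same two steps.

1. Apply the filter CAF of [7] to the sketches $y_i=Pg_i$, obtaining a center $m$. Put $\tilde y_i=y_i-m$.
2. Delete the $2B$ clients with largest $\|\tilde y_i\|$. Call the remaining set $I_0$.

CAF runs in polynomial time and knows only $B$. For every subset of $M-B$ inputs, its squared distance from their mean is at most $\frac{6B}{M-B}(1+\frac B{M-2B})^2$ times the norm of their covariance [7].

**Rule 1.** This rule combines the sparse PCA relaxation [22] with local-ratio deletion [23]. Let $\nu(X)=\operatorname{tr}X+B^{-1}\sum_{ij}|X_{ij}|$, and define
$$V(I)=\max\Big\{\sum_{i,j\in I}X_{ij}\langle\tilde y_i,\tilde y_j\rangle:\ X\in\mathbb R^{I\times I},\ X\succeq0,\ \nu(X)\le1\Big\}.$$
Start with $I=I_0$, and give each client one unit of credit. While $V(I)>0$:

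1. Take a maximizer $X$ and form the scores $X_{ii}+B^{-1}\sum_j|X_{ij}|$, which sum to one.
2. Subtract from the credits the largest multiple of the scores that leaves all credits nonnegative.
3. Delete the clients whose credit is zero. If this would bring the number of deletions in the loop above $2B$, stop instead.

Return uniform weights on $I$.

**Rule 2.** Put $A_i=\tilde y_i\tilde y_i^\top-\|\tilde y_i\|^2I_k/k$. Minimize $\lambda_{\max}(\sum_ia_iA_i)$ over vectors $a\in[0,1]^M$ supported on $I_0$ with $\sum_ia_i\ge M-3B$. Return $a/\sum_ia_i$.

## Appendix B. Gaussian Tools

We use Gaussian concentration, the Johnson–Lindenstrauss lemma, and the inequalities of Dudley and Chevet in their standard forms [21]. Let $G$ be a standard Gaussian $k\times p$ matrix, let $P=G/\sqrt k$, and let $\xi$ be a standard Gaussian vector. For a bounded set $K$, write $\gamma(K)=\mathbb E\sup_{z\in K}|\langle\xi,z\rangle|$.

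**Lemma B.1.** If $f:\mathbb R^p\to\mathbb R$ is $L_f$-Lipschitz, then with probability at least $1-4e^{-k}$,
$$\sup_{\|v\|=1}|f(G^\top v)-\mathbb Ef(\xi)|\le CL_f\sqrt k .$$

*Proof.* The argument is Schechtman's [20]. For unit vectors $v,v'$, the vectors $U=G^\top(v+v')/2$ and $U'=G^\top(v-v')/2$ are independent. Given $U$, the difference $f(U+U')-f(U-U')$ is odd and $2L_f$-Lipschitz in $U'$. It is therefore centered and sub-Gaussian with parameter $L_f\|v-v'\|$. Apply Dudley's tail bound on the sphere, together with concentration at one fixed $v$. ∎

**Lemma B.2.** For fixed $K$ and $k\ge3$, with probability at least $1-e^{-ck}$, every $z\in K$ satisfies
$$\|z\|\le2\|Pz\|+8\gamma(K)/\sqrt k .$$

*Proof.* For a subset $T$ of the unit sphere, Gordon's theorem [19] gives $\inf_{z\in T}\|Gz\|\ge\sqrt{k-1}-\gamma(T)-u$ with probability at least $1-e^{-u^2/2}$. Let $T$ consist of the normalized elements of $K$ whose norm exceeds $8\gamma(K)/\sqrt k$. Then $\gamma(T)\le\sqrt k/8$. Take $u=\sqrt k/8$. ∎

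We also need two elementary bounds. Suppose $K$ lies in the centered ball of radius $\rho$ and is the image of the unit sphere of $\mathbb R^k$ under an $L_0$-Lipschitz map. Its $u$-covering number is at most $(1+2L_0/u)^k$, so Dudley's inequality gives
$$\gamma(K)\le C\rho\sqrt{k\log(e+L_0/\rho)}. \tag{2}$$
For $X\sim\mathcal N(0,s^2)$ and $u\ge0$, shifting the variable of integration gives
$$\mathbb E(|X|-u)_+^2\le s^2e^{-u^2/(2s^2)}. \tag{3}$$

## Appendix C. Proof of Theorem 3.4

Replacing $k$ by $k'$ changes $\Psi$ by at most a constant factor, so we write $k$ for the size of one block. Translate and rescale so that $\bar g=0$ and $M\lambda=1$. The levels still form a geometric progression of ratio two.

Let $Z$ be the matrix whose rows are the honest gradients. Then
$$Z^\top\mathbf 1=0,\qquad\|Z\|\le1,\qquad\|Z\|_F^2\le r,\qquad\|g_i\|\le1\quad(i\in\mathcal H). \tag{4}$$
Set
$$x=\frac{\sqrt{rk}}B,\qquad\ell=\log(1+x),\qquad D=1+\frac{\sqrt{r/k}}{1+x},\qquad\tau_0=2\sqrt{\Psi/B}.$$
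Since $\sqrt{r/k}=Bx/k$ and $x/(1+x)\le\ell$, we have $D\le\Psi$.

Fix the level $\tau\in[C_1\tau_0,2C_1\tau_0)$, where $C_1\ge8$ is a sufficiently large constant. Then
$$B\tau^2\ge C_1^2\Psi,\qquad M\tau^2\ge C_1^2(1+r/k),\qquad k\tau^2\ge C_1^2\ell. \tag{5}$$
It suffices to prove $\|\hat g\|\lesssim b\tau$, because $b^2\tau^2\asymp b\Psi/M=b\lambda\Psi$.

### Step 1: The honest sketches

For one block $P$, let $y_i=Pg_i$ and $Y=ZP^\top$.

**Lemma C.1.** With probability at least $1-CMe^{-ck}$, the following hold, with constants independent of $C_1$.

(a) $\|g_i\|/2\le\|y_i\|\le2\|g_i\|$ for every client, and $\|Y\|\le\sqrt{r/k}+C$.

(b) For every unit $v$, at most $\min\{CD^2/\tau^2,\ M/10\}$ honest clients have $|\langle y_i,v\rangle|>\tau/4$.

(c) For every unit $v$ and every level $\tau'\ge\tau$, we have $|\sum_{i\in\mathcal H}\psi_{\tau'}(\langle y_i,v\rangle)|\le B\tau'$.

*Proof.* Part (a) follows from the Johnson–Lindenstrauss lemma and from Lemma B.1 with $f(\xi)=\|Z\xi\|/\sqrt k$.

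For (b), let $S_u(s)=s-\psi_u(s)$, applied coordinatewise. The function $f(\xi)=\|S_{\tau_0}(Z\xi/\sqrt k)\|$ is $k^{-1/2}$-Lipschitz. By (3), (4) and $k\tau_0^2\ge4\ell$,
$$\mathbb Ef^2\le\frac rk\,e^{-k\tau_0^2/2}\le\frac{r/k}{(1+x)^2}\le D^2 .$$
By Lemma B.1, for every unit $v$ the vector $Yv$ lies in
$$\mathcal D=\{z:\|S_{\tau_0}(z)\|\le CD\}.$$
Since $\tau/4-\tau_0\ge\tau/8$, a vector in $\mathcal D$ has at most $CD^2/\tau^2$ coordinates exceeding $\tau/4$ in magnitude. For $Yv$, this number is also at most $16\|Y\|^2/\tau^2$, which is at most $M/10$ by (5).

For (c), note that $\mathcal D$ is a Euclidean neighborhood of a cube, so it is convex and symmetric. The coordinate count just proved shows that $z\mapsto\sum_iS_{\tau'}(z_i)$ is $(CD/\tau)$-Lipschitz on $\mathcal D$. Compose this function with Euclidean projection onto $\mathcal D$ and with $\xi\mapsto Z\xi/\sqrt k$. The result is odd, hence centered, and it is $CD/(\tau\sqrt k)$-Lipschitz. Lemma B.1 and (5) give
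$$\sup_{\|v\|=1}\Big|\sum_{i\in\mathcal H}S_{\tau'}(\langle y_i,v\rangle)\Big|\le CD/\tau\le B\tau .$$
The honest sketches sum to zero, so the same bound holds for $\psi_{\tau'}$. If $\tau'\ge2$, no honest projection is clipped and the sum vanishes. Because $\tau\ge B^{-1/2}$, only $O(\log M)$ other levels need a union bound. ∎

Assume from now on that the lemma holds for each block.

### Step 2: The centers

By (c), $0\in\mathcal F_{\tau'}$ for all $\tau'\ge\tau$. The chosen center $m$ therefore belongs to $\mathcal F_\tau$.

Suppose $m\ne0$, and put $s_i=\langle y_i,m/\|m\|\rangle$. Feasibility in the direction $-m/\|m\|$ gives $\sum_{i\in\mathcal H}\psi_\tau(s_i-\|m\|)\ge-3B\tau$. With (c), this yields
$$\sum_{i\in\mathcal H}\big[\psi_\tau(s_i)-\psi_\tau(s_i-\|m\|)\big]\le4B\tau .$$
All the terms are nonnegative. By (b), at least $0.8M$ of them are at least $\min\{\|m\|,3\tau/4\}$. Since $5b\le1/2$, we conclude that
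$$\|m_j\|\le5b\tau\le\tau/2\qquad(j=1,2,3). \tag{6}$$

### Step 3: The proposed family contains good weights

In this step and the next, $y_i$ and $Y$ refer to the first block.

*Honest clients.* An honest client rejected by the norm test has $\|g_i\|>\tau\sqrt k/4$. There are at most $16r/(k\tau^2)\le M/10$ such clients. If one exists, then $k\tau^2<16$, so (5) gives $x\le1$ and hence $r/k\le4D^2$. Their number is therefore also at most $64D^2/\tau^2$.

An honest client downweighted by $\omega$ has $\langle y_i,v\rangle>\tau/2$ and is counted in (b). Thus each $a(v)$ differs from one on at most
$$\min\{CD^2/\tau^2,\ M/5\} \tag{7}$$
honest coordinates. By (4), (5) and convexity, every $a\in\mathcal W_\tau$ satisfies
$$\sum_ia_i\ge0.7M,\qquad\Big\|\sum_{i\in\mathcal H}a_ig_i\Big\|=\|Z^\top(\mathbf 1-a_{\mathcal H})\|\le CD/\tau\lesssim B\tau. \tag{8}$$

*Byzantine clients.* A client with positive weight has $\|g_i\|\le3\tau\sqrt k$. The Byzantine sums therefore lie in
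$$K_{\mathcal B}=\Big\{\sum_{i\in\mathcal B:\ \|g_i\|\le3\tau\sqrt k}a_ig_i:\ 0\le a_i\le1\Big\},\qquad\gamma(K_{\mathcal B})\le3B\tau\sqrt k .$$
This set does not depend on any projection.

For every unit $v$, the definition of $\omega$ and (6) give $\sum_{i\in\mathcal B}a_i(v)\langle y_i,v\rangle\le2.5B\tau$. Let $z$ be the point of least norm in the compact convex set $\{\sum_{i\in\mathcal B}a_iy_i:a\in\mathcal W_\tau\}$, attained at $a^*$. If $z\ne0$, every point of that set has inner product at least $\|z\|$ with $z/\|z\|$. Taking $v=z/\|z\|$ shows that $\|z\|\le2.5B\tau$.

Applying Lemma B.2 to $K_{\mathcal B}$ and adding (8), we obtain
$$\Big\|\sum_ia_i^*g_i\Big\|\lesssim B\tau. \tag{9}$$

### Step 4: The proposed family has small width

Condition on $P_1$, and let $K_{\mathcal H}=\{Z^\top(\mathbf 1-a_{\mathcal H}(v)):\|v\|=1\}$. We claim that $\gamma(K_{\mathcal H})\lesssim B\tau\sqrt k$.

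*Case 1: $x\le1$ or $k\le B$.* The set has radius at most $CD/\tau$. Its parametrization by $v$ has Lipschitz constant at most $\|Y\|/\tau\le C(1+x)D/\tau$. By (2),
$$\gamma(K_{\mathcal H})\lesssim\frac D\tau\sqrt{k(1+\ell)} .$$
If $x\le1$, then $D\sqrt{1+\ell}\lesssim D\le\Psi$. If $x>1$ and $k\le B$, then $D\le2B/k$ and $\sqrt{1+\ell}\lesssim\ell$, so again $D\sqrt{1+\ell}\lesssim\Psi$. The claim follows from (5).

*Case 2: $x>1$ and $k>B$.* Here $D\le2$. By (5) and (7), the vector $\mathbf 1-a_{\mathcal H}(v)$ has at most $B$ nonzero entries, all in $[0,1]$. Take $u^2=8\log(e+r/B)$. Using $(|s|-u)_+\le(|s|-u/2)_+^2/(2u)$ and (3),
$$\gamma(K_{\mathcal H})\le Bu+\sum_{i\in\mathcal H}\mathbb E(|\langle g_i,\xi\rangle|-u)_+\le Bu+\frac{re^{-u^2/8}}{2u}\lesssim Bu .$$
Since $r/B\le x^2$ and $x>1$, we have $u\lesssim\sqrt\ell\le\tau\sqrt k$. This proves the claim.

Taking convex hulls does not change $\gamma$. Hence $K=\{\sum_ia_ig_i:a\in\mathcal W_\tau\}$ satisfies
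$$\gamma(K)\le\gamma(K_{\mathcal H})+\gamma(K_{\mathcal B})\lesssim B\tau\sqrt k. \tag{10}$$

### Step 5: Fitting and selecting

Both $K$ and $a^*$ are independent of $P_2$. With probability at least $1-e^{-ck}$, this block at most doubles the norm in (9). By (6), the fitting objective at $a^*$ is then $O(B\tau)$.

Its minimizer $\hat a$ therefore has $\|P_2\sum_i\hat a_ig_i\|\lesssim B\tau$. Lemma B.2 and (10) give $\|\sum_i\hat a_ig_i\|\lesssim B\tau$. By (8), this candidate is recorded, and its output has norm $O(b\tau)$.

There are only $O(M\log k)$ candidates. Indeed, at most that many levels $\tau'$ have some distance $\|y_i^{(1)}-m_1\|$ in $(\tau',\tau'\sqrt k]$. At every other level, $\mathcal W_{\tau'}$ is a single indicator vector obtained by thresholding these distances, which gives at most $M+1$ further sets.

The candidates are independent of $P_3$. With probability at least $1-CM(\log k)e^{-ck}$, this block preserves the norms of all their outputs within a factor of two. By (6), the selected output has norm $O(b\tau)$. The total failure probability is at most $\delta$ when $k\ge C\log(M/\delta)$. ∎

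## Appendix D. Proof of Theorem 3.5

### Step 1: The baseline

This is the standard two-point argument. Put $B$ clients at $\sqrt{\lambda/b}\,e_1$ and the others at zero. The honest set could consist of the clients at zero, or of all the clients. Both inputs lie in $\mathcal G(\lambda,r)$, and their honest means are $\sqrt{b\lambda}$ apart. On one of them, the squared error is at least $b\lambda/4$ with probability at least $1/2$.

We may therefore assume that $\Psi$ exceeds any fixed constant.

### Step 2: A random input

Form $n=\lfloor r\rfloor$ groups of clients, each of size at most $d$. Any remaining clients are honest and send zero. Declare each group Byzantine independently with probability $q\le1/2$. Let $S$ be the set of Byzantine groups, and let $s=qn$.

Every member of group $j$ sends
$$\xi_j+\theta\,\mathbf 1\{j\in S\}\,\Delta,\qquad\theta=h_0/\sqrt{2k},$$
where $\xi_1,\dots,\xi_n,\Delta$ are independent standard Gaussian vectors in $\mathbb R^p$. We choose $d,q,h_0$ below. In both cases considered there, $s$ exceeds a large constant, $2ds\le B$, and $k\le r\le p/2$.

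With probability at least $0.98$, we have $s/2\le|S|\le2s$ and $\|[\xi_1,\dots,\xi_n]\|\le3\sqrt p$. Then at most $B$ clients are Byzantine, $\|\Sigma\|\le10dp/M$, and $\operatorname{rank}\Sigma\le r$. Rescaling the construction, we may take $\lambda=10dp/M$.

Let $a_j$ be the total weight that the rule gives group $j$. Let $u_j$ be its weight in the honest mean. Then
$$\hat g-\bar g=\sum_j(a_j-u_j)\xi_j+\theta\,a(S)\Delta .$$

Condition on $P$ and on the private randomness of the rule. Choose $Q$ with $k$ orthonormal rows whose span contains the rows of $P$. The components of the Gaussian vectors in $\ker Q$ are independent of $a$ and $S$. Consequently, with probability at least $0.99$,
$$\|\hat g-\bar g\|^2\ge\frac p4\big(\|a-u\|^2+\theta^2a(S)^2\big). \tag{11}$$

Reveal $\zeta=Q\Delta$ together with all the messages projected by $Q$. With probability at least $0.99$, $h:=\theta\|\zeta\|\le h_0$. Given $\zeta$, the coordinates of the projected groups along $\zeta$ are independent variables $X_j=N_j+h\mathbf 1\{j\in S\}$, with $N_j$ standard normal.

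Given all the revealed data, the events $\{j\in S\}$ are independent, with probabilities
$$\pi_j=\frac{qL_j}{1-q+qL_j},\qquad L_j=e^{hX_j-h^2/2}.$$
The density of $X_j$ relative to $\mathcal N(0,1)$ is $1-q+qL_j$, so $\mathbb E[\pi_j^2\mid\zeta]\le2q^2e^{h^2}$. Let $\varphi$ be any one vector determined by the revealed data. By Markov's and Chebyshev's inequalities, each of the bounds
$$\|\pi\|^2\le200\,\frac{s^2}n\,e^{h^2},\qquad|\varphi(S)-\langle\varphi,\pi\rangle|\le10\|\varphi\| \tag{12}$$
holds with probability at least $0.99$.

Put $R=b^2r/k$ and $x=\sqrt{rk}/B$.

### Step 3: The case $R\le1$

Here $br/k\le(B/k)\min\{x,1\}$. Since $\Psi$ is large, it follows that $\Psi\asymp(B/k)\log(1+x)\le\sqrt{r/k}$. In particular, $r/k$ is large.

Give every group the size $d=\max\{1,\lfloor1/x\rfloor\}$. The groups fit because $r\le M$ and $r/x=M\sqrt R\le M$. Choose
$$s=\frac B{2d},\qquad x'=\frac{\sqrt{rk}}s=2dx\ge1,\qquad h_0^2=\log(1+x').$$
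Then $q\le\sqrt{rk}/n\le1/2$. Considering $x\ge1$ and $x<1$ separately gives
$$\Psi':=sh_0^2/k\asymp\Psi .$$
Because $k\ge C\log M$, we have $h_0^2\le k$. Hence $s\ge\Psi'$ is large.

Write $a=(d/M)(\mathbf 1-\varphi)$ and $u=(d/M)(\mathbf 1-\varphi^\circ)$. The vector $\varphi^\circ$ equals one on $S$ and has magnitude at most $2b$ elsewhere. Since $b=2ds/M\le2q$,
$$\|\varphi^\circ\|^2\le2s+4b^2n\le10s .$$

Suppose first that $|\varphi(S)|\le s/4$. Then $a(S)\ge ds/(4M)$, and so
$$\theta^2a(S)^2\gtrsim(d/M)^2s\Psi' .$$

Otherwise, (12) gives
$$\|\varphi\|^2\gtrsim\min\{s^2,\ ne^{-h_0^2}\}\gtrsim s\Psi' .$$
The last step uses $s\ge\Psi'$ and
$$\frac r{1+x'}=\frac{s^2}k\cdot\frac{x'^2}{1+x'}\ge\frac{s\Psi'}2 .$$
As $\Psi'$ is large, this implies $\|\varphi-\varphi^\circ\|^2\gtrsim s\Psi'$.

In either event, (11) gives squared error at least $cp(d/M)^2s\Psi'\asymp b\lambda\Psi$.

### Step 4: The case $R>1$

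Here $\Psi\asymp br/k$. Divide all $M$ clients as evenly as possible among the groups. Take $d=2M/n$ and $q=b/4$, so that $2ds=B$ and $s\ge k/(8b)$. Put $\Lambda=\min\{A,R\}$ and $h_0^2=c_0/\log(e+\Lambda)$, where $c_0$ is a small constant.

We show that the bracket in (11) is at least $c\theta^2q^2$. This is immediate if $\|a\|\ge\|u\|+\theta q$.

Otherwise, $\|u\|\lesssim n^{-1/2}\lesssim q/\sqrt k$ gives $\|a\|\lesssim q/\sqrt k$, and hence $n\|a\|^2\lesssim R$. The cap also gives $\|a\|^2\le\max_ja_j\le2A/n$. Thus $n\|a\|^2\lesssim\Lambda$.

Let $J=\{j:X_j<-1/h_0\}$. With probability at least $0.99$, $|J|\le100ne^{-1/(2h_0^2)}$. For small $c_0$, it follows that $a(J)\le\|a\|\sqrt{|J|}\le1/2$.

Outside $J$, we have $L_j\ge e^{-3/2}$ and therefore $\pi_j\ge q/5$. Since $a$ is a probability vector, (12) with $\varphi=a$ yields
$$a(S)\ge q/10-10\|a\|\ge q/20,$$
where we used that $k$ is large. By (11) and $\lambda=20p/n$, the squared error is at least
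$$cp\theta^2q^2\asymp\frac{b^2r\lambda}{k\log(e+\Lambda)} .$$

In both cases, with probability at least $0.9$, the random input lies in $\mathcal G(\lambda,r)$ and the asserted error occurs. The input is independent of the randomness of the rule, so averaging gives a fixed input with the required property. ∎

## Appendix E. Proof of Theorem 3.7

Apply Theorem 3.4 conditionally on the messages of each round, with $r=M$ and failure probability $\delta/T$. By Remark 3.6, with probability at least $1-\delta$, every round satisfies $\|\hat g^t-\bar g^t\|^2\le Cb\|\Sigma^t\|$. Call this event $\mathcal E$.

Consider the process that substitutes $\bar g^t$ for $\hat g^t$ whenever this inequality fails. It agrees with the actual process on $\mathcal E$. Its aggregation error $e^t$ satisfies $\mathbb E\|e^t\|^2\le Cb\lambda$. By smoothness,
$$F(w^{t+1})\le F(w^t)-\eta\langle\nabla F(w^t),\bar g^t+e^t\rangle+L\eta^2\big(\|\bar g^t\|^2+\|e^t\|^2\big).$$
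Take expectations and use unbiasedness, Young's inequality and $\eta\le1/(4L)$. This gives
$$\mathbb EF(w^{t+1})\le\mathbb EF(w^t)-\frac\eta4\,\mathbb E\|\nabla F(w^t)\|^2+C\eta b\lambda+\frac{L\eta^2\sigma^2}{0.9M}.$$
Summing over $t$ proves the first bound for the modified process. For the second, insert $\|\nabla F\|^2\ge2\mu(F-F^*)$ and unroll the recursion. Both quantities being bounded are nonnegative, so the bounds remain valid on restriction to $\mathcal E$. ∎

## Appendix F. Proof of Theorem 3.8

Use the normalization (4), and assume Lemma C.1(a). Let $\Phi$ denote either $\Phi_1$ or $\Phi_2$. Both satisfy $\Phi\gtrsim1+\min\{r,B\}/k$.

### The common steps

Any $M-B$ honest sketches have mean of norm $O(\sqrt B\|Y\|/M)$ and covariance of norm $O(\|Y\|^2/M)$. The guarantee of CAF therefore gives
$$M\|m\|^2\lesssim b\|Y\|^2\lesssim b(1+r/k)\lesssim\Phi. \tag{13}$$
In particular, $\|m\|\lesssim1$.

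At least $B$ of the initially deleted clients are honest. One of them has squared gradient norm at most $\min\{1,r/B\}$. Comparing with that client, every $i\in I_0$ satisfies
$$\|\tilde y_i\|\lesssim1,\qquad\|g_i\|^2\lesssim\min\{1,r/B\}+\|m\|^2\le Ck\Phi/B .$$

Both rules produce unnormalized weights $a\in[0,1]^M$, supported on $I_0$, with $\sum_i(1-a_i)\le3B$. We show below that
$$\Big\|\sum_{i\in\mathcal B}a_i\tilde y_i\Big\|^2\lesssim B\Phi. \tag{14}$$

To see that (14) suffices, first use (13) to replace $\tilde y_i$ by $y_i$. Then apply Lemma B.2 to the fixed set of $[0,1]$-combinations of Byzantine gradients whose squared norms are at most $Ck\Phi/B$. This set has width $O(\sqrt{Bk\Phi})$, so $\|\sum_{\mathcal B}a_ig_i\|^2\lesssim B\Phi$. By (4), $\|\sum_{\mathcal H}a_ig_i\|^2\le3B$. Dividing by $(\sum_ia_i)^2\ge(0.7M)^2$ proves the theorem.

### Rule 1

With probability at least $1-\delta/2$, all inner products between honest gradients are preserved to within $C\sqrt{\log(M/\delta)/k}$. For feasible $X$ supported on $\mathcal H$, this gives
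$$\langle X,YY^\top\rangle\le\min\Big\{\|Y\|^2,\ 1+CB\sqrt{\log(M/\delta)/k}\Big\}\lesssim\Phi_1 .$$
Write $X$ as the Gram matrix of vectors $x_i$. The objective defining $V$ is $\|\sum_ix_i\otimes\tilde y_i\|^2$, and $\|\sum_ix_i\|^2\le B$. The triangle inequality and (13) give $V(\mathcal H)\lesssim\Phi_1$.

Suppose that $V(I)>16V(\mathcal H)$. Split a maximizer $X$ into its honest and Byzantine principal blocks. Then
$$\sqrt{V(I)}\le\sqrt{\nu(X_{\mathcal B\mathcal B})\,V(I)}+\sqrt{V(\mathcal H)},$$
so $\nu(X_{\mathcal B\mathcal B})\ge9/16$. Byzantine clients thus carry more than half of the total score. A $0.99$-approximate maximizer gives the same conclusion.

Byzantine clients hold at most $B$ units of credit. Such iterations therefore remove at most $2B$ units in total, and delete at most $2B$ clients. The loop cannot stop before $V(I)\le16V(\mathcal H)$, and later deletions only decrease $V(I)$. It solves at most $2B+1$ semidefinite programs.

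For the final $I$, let $S=I\cap\mathcal B$. The matrix $\mathbf 1_S\mathbf 1_S^\top/(2B)$ is feasible, which proves (14).

### Rule 2

By Lemma B.1, all the values $\|Yv\|$ for unit $v$ lie within $C$ of a common number that is at most $\sqrt{r/k}$. The eigenvalues of $Y^\top Y$ therefore lie in an interval of length $O(1+\sqrt{r/k})$. Since the honest sketches sum to zero, (13) gives
$$\Big\|\sum_{i\in\mathcal H}A_i\Big\|\le\Big\|Y^\top Y-\frac{\|Y\|_F^2}kI_k\Big\|+M\|m\|^2\lesssim\Phi_2 .$$

For $S\subseteq\mathcal H$ of size at most $3B$, Chevet's inequality gives $\mathbb E\|Y_S\|\le1+\sqrt{3B/k}$. Concentration and a union bound over $S$ show that, with probability at least $1-e^{-k}$,
$$\max_S\|Y_S\|^2\lesssim1+(B/k)\log(M/B).$$
Using (13) and $\|\tilde y_i\|\lesssim1$ for honest clients, we obtain $\|\sum_{i\in S}A_i\|\lesssim\Phi_2$ for all such $S$.

For feasible $a$, the vector $\mathbf 1-a_{\mathcal H}$ is a convex combination of indicators of these sets. Hence $\|\sum_{\mathcal H}a_iA_i\|\lesssim\Phi_2$ for every feasible $a$.

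The indicator of $\mathcal H\cap I_0$ is feasible, so the optimal value is $O(\Phi_2)$. Subtracting the honest part at the optimum gives $\lambda_{\max}(\sum_{\mathcal B}a_iA_i)\lesssim\Phi_2$. The multiples of the identity in this sum total $O(B/k)$, and therefore
$$\sum_{i\in\mathcal B}a_i\tilde y_i\tilde y_i^\top\preceq C\Phi_2I_k .$$
The Cauchy–Schwarz inequality now gives (14). ∎

## Appendix G. Proof of Theorem 3.9

Suppose such a rule exists. We use it to detect a planted $s\times s'$ biclique in an $M\times k$ binary matrix, where
$$s=\Big\lfloor\frac{\min\{B,\sqrt M\}}{\log M}\Big\rfloor,\qquad s'=\Big\lfloor\frac{\sqrt k}{\log M}\Big\rfloor .$$
These parameters fall under Assumption 3.3. As is usual for such reductions, we allow Gaussian sampling and real arithmetic. Denote the planted row and column sets by $S$ and $S'$.

### Step 1: Gaussianization

For $\mu_0=c/\sqrt{\log M}$, there is a polynomial-time randomized map that sends the bit one to $\mathcal N(\mu_0,1)$ and a uniform bit to $\mathcal N(0,1)$, each within total variation $O(M^{-3})$ [13, 14]. Apply it entrywise.

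Up to total variation $o(1)$, the result $W$ is a standard Gaussian matrix, plus $\mu_0\mathbf 1_S\mathbf 1_{S'}^\top$ in the planted case. With a fresh standard Gaussian matrix $N$, put $W_\pm=(W\pm N)/\sqrt2$. These two matrices are independent given $S$ and $S'$.

### Step 2: Spreading the planted rows

Let $D=\lfloor B/s\rfloor$, so that $B/2\le Ds\le B$. Take independent uniform permutation matrices $\Pi_1,\dots,\Pi_D$, and define
$$U=\frac1\kappa\sum_{l=1}^D\Big(\Pi_l-\frac{\mathbf 1\mathbf 1^\top}M\Big),\qquad\kappa=C\sqrt{D\log M}.$$
The summands are centered and have norm at most one. By the matrix Hoeffding inequality [24], $\|U\|\le1$ with probability $1-o(1)$.

Put $v=U\mathbf 1_S$, and let $\mathcal H$ be the complement of the support of $\sum_l\Pi_l\mathbf 1_S$. Then
$$|\mathcal H|\ge M-B,\qquad\langle\mathbf 1,v\rangle=0,\qquad v_i=-\frac{Ds}{\kappa M}\quad(i\in\mathcal H). \tag{15}$$

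### Step 3: Simulating the sketches

Draw a Haar orthogonal $k\times k$ matrix $O$, a radius $\rho\sim\chi_k$, and another standard Gaussian matrix $N'$. Put $\beta=\rho/(2\sqrt k)$. If $\beta>1$ or $\|U\|>1$, declare the instance unplanted. Otherwise form
$$Y=\beta UW_+O+(I-\beta^2UU^\top)^{1/2}N' .$$

In the planted case, up to total variation $o(1)$, $Y$ equals $\theta v\zeta^\top$ plus an independent standard Gaussian matrix. Here $\zeta\sim\mathcal N(0,I_k)$ is independent of $v$, and
$$\theta^2=\frac{\mu_0^2s'}{8k}\asymp\frac1{\sqrt k\log^2M}.$$

Let the rule draw $P$, and write $P=(PP^\top)^{1/2}Q$, where $Q$ has orthonormal rows. Give the rule the sketches $(PP^\top)^{1/2}Y_i$, where $Y_i$ is row $i$ of $Y$. Jointly with $P$ and $v$, they have the law of the sketches of
$$g_i=\xi_i+\theta v_i\Delta,$$
where $\xi_1,\dots,\xi_M,\Delta$ are independent standard Gaussian vectors in $\mathbb R^p$.

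By (15), all the honest clients receive the same shift. Hence $\|\Sigma\|\lesssim p/M$ with probability $1-o(1)$.

### Step 4: Accurate weights reveal the planted rows

Let $u$ be the uniform probability vector on $\mathcal H$. Projecting the error onto $\ker Q$, as in (11), gives with probability $1-o(1)$
$$\|\hat g-\bar g\|^2\ge\frac p4\big(\|\alpha-u\|^2+\theta^2\langle\alpha-u,v\rangle^2\big).$$
The assumed guarantee therefore implies, with probability at least $2/3-o(1)$,
$$M\|\alpha-u\|\lesssim\sqrt{\Gamma B},\qquad M|\langle\alpha-u,v\rangle|\lesssim\sqrt{\Gamma B}/\theta .$$

Set $\varphi=\mathbf 1-M\alpha$. Since $\|\mathbf 1-Mu\|^2\le2B$, we have $\|\varphi\|\lesssim\sqrt{\Gamma B}$. By (15),
$$\langle\varphi,v\rangle\ge\frac{Ds}\kappa-\frac{C\sqrt{\Gamma B}}\theta\ge\frac B{4\kappa}.$$
The last inequality holds for large $M$ because $\theta^2B/\kappa^2\asymp\Gamma\log M$.

Compute $z=U^\top\varphi/\|\varphi\|$, taking $z=0$ if $\varphi=0$. Then $\|z\|\le1$, and on the event above,
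$$\mu_0\langle z,\mathbf 1_S\rangle\gtrsim\frac{\mu_0\sqrt B}{\kappa\sqrt\Gamma}\asymp k^{1/4}\log M .$$

### Step 5: The test

Declare the instance planted if some coordinate of $z^\top W_-$ exceeds $\log M$. The vector $z$ is independent of the noise in $W_-$.

In the unplanted case, these $k\le M$ coordinates are centered Gaussians of variance at most one, given $z$. The test therefore accepts with probability $o(1)$.

In the planted case, with probability at least $2/3-o(1)$, every coordinate in $S'$ has conditional mean at least $ck^{1/4}\log M$. The test then accepts with probability $1-o(1)$.

The test runs in polynomial time and has advantage $2/3-o(1)$, contradicting Assumption 3.3. ∎
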